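\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Reg}{\mathcal{R}}

\begin{document}

\title{Generic Self-Excitation in Adaptive Coverage Control of\\
Differential Drive Robots with Analytic Basis Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mobile robots that cover a convex polygon while learning an
unknown density from noise-free measurements along their paths. Known
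theorems for the standard adaptive controller recover the true density
only if the paths are assumed to be sufficiently rich. We prove that the
controller generically produces this richness by itself, with no probing
signal, when the density is a positive combination of known real analytic
functions and the data filters do not forget. We use the
$\mathcal{L}^2$-distance cost, with a sensing amplitude below the known
lower bound on the density. From an open set of initial states of full
measure, every robot identifies all the parameters, the robots stay
uniformly apart, and the team converges along paths of finite length to
one critical configuration of the true cost. If the data weight starts as
$t^{\mu}$ with $\mu>0$ irrational, this holds for all gains and the set of
initial states is explicit. If the weight starts as a constant, it holds
for all but finitely many values of one gain. No exchange of estimates is
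needed. The results extend to directed consensus under a gain inequality,
using a normalized filter. With a forgetting factor they can fail on an
open set of initial states.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Teams of mobile robots are used for monitoring, surveillance and
environmental sensing, and much of cooperative control deals with how such
a team can act on local information alone. Coverage is one of the basic
tasks. A density function gives the importance of each point of a region,
each robot takes charge of the points nearest to it, and the team should
settle in a configuration suited to the density. When the density is
unknown, the robots have to learn it from what they measure while moving.

For a known density, \citet{cortes} showed that moving each agent towards
the centroid of its Voronoi cell decreases the locational optimization
cost. \citet{schwager09} made this law adaptive by writing the density as
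a linear combination of known basis functions, and \citet{luna} and
\citet{razak18} treated nonholonomic robots. Our starting point is
\citet{razak19a}, who use an $\mathcal{L}^2$-distance as the cost and
derive an adaptive controller for differential drive robots. Their
Theorem~2 states that each robot approaches its \emph{estimated} centroid,
that the velocities vanish, and that the estimates become consistent with
recent measurements. Their Theorem~3 adds agreement of the estimates under
a directed consensus rule. Neither theorem gives the true parameters,
criticality for the true cost, or a limit for the positions.

In this line of work the true parameters are obtained by assuming that the
paths are \emph{sufficiently rich}, meaning that a Gram matrix of the
basis functions along the paths is positive definite. This is a hypothesis
on the unknown solution of the closed loop. It is still made in later work
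\citep[Assumption~3]{faghihi}, and without it the guarantee concerns only
the points already visited \citep{silva}. Modern estimators need
excitation on just one time interval \citep{ortega}, but they too assume
it. The alternative is to enforce it. This has been done by a tour of the
region \citep{schwager17}, by visits to the centres of the basis functions
\citep{razak19b}, by exploration steps in Gaussian process models
\citep{todescato,wei}, and, in general identification problems, by a
vanishing probing signal \citep{oveissi}. We know of no earlier result
that proves richness for the coverage motion itself.

In this work we prove it, for a convex polygon, exact measurements and any
number of real analytic basis functions (Assumption~\ref{as:main}). We
keep the control and adaptation laws of \citet{razak19a} and replace their
forgetting factor by a data weight, as used by \citet{schwager09}.
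Theorem~\ref{thm:main} treats a weight that starts as $t^{\mu}$ with
$\mu>0$ irrational. For all gains, and for every initial state in an
explicit open set of full measure, any initial piece of any one robot's
path determines all the parameters. The estimates then converge to the
true values, and the team converges to one critical configuration of the
true cost, with a rate and with a uniform distance between the robots.
Theorem~\ref{thm:const} gives the same conclusions for the usual constant
weight, for almost every initial state and all but finitely many values of
one gain. It applies in particular to the controller of \citet{razak19a}
with the forgetting factor set to zero. Theorem~\ref{thm:dir} covers
directed consensus under a gain inequality and with a normalized filter.
Corollary~\ref{cor:loc} covers the locational cost when the basis contains
two Gaussians of equal width.

Several of our tools have precedents. That generic inputs are informative
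for analytic systems goes back to \citet{sussmann}, and rank conditions
for excitation along autonomous trajectories appear in \citet{padoan}.
Here no input is free, and the task is to verify such a condition. We use
the classical fact that the graph of an irrational power lies on no
analytic curve through the origin. We also use the observation of
\citet{deboor} that a finite-dimensional space of analytic functions
becomes a space of polynomials under magnification. For Lloyd's iteration
with a known density, separation of the generators was proved by
\citet{emelianenko}, and convergence to one point was obtained from a
{\L}ojasiewicz-type inequality by \citet{portales}. We prove counterparts
of these two facts for the adaptive flow.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:l2}
establishes the properties of the $\mathcal{L}^2$ cost that we need.
Section~\ref{sec:control} gives the control laws and the convergence
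theorems. Section~\ref{sec:examples} shows that forgetting can destroy the
result and that some initial states must be excluded.
Section~\ref{sec:concl} concludes.

\section{Problem Formulation}
\label{sec:problem}

Let $\Q\subset\R^2$ be a compact convex polygon with nonempty interior and
diameter $D$. Let $\D$ be the set of configurations $P=(p_1,\dots,p_N)$ of
$N\ge1$ distinct points of $\Q$, and let $\D^\circ\subset\D$ consist of
those with all points in the interior of $\Q$. The Voronoi cell of agent
$i$ is
\[
 \V_i=\{q\in\Q:\|q-p_i\|\le\|q-p_j\|\text{ for all }j\}.
\]
For $j\ne i$, $l_{ij}$ denotes the length of $\V_i\cap\V_j$. The area of a
set $E$ is written $|E|$. With the Gaussian sensing function
$f(x)=\exp(-\|x\|^2/\sigma^2)$ and an amplitude $\gamma>0$, the cost of
\citet{razak19a} for a density $\phi$ is
\begin{equation}
 d_2(P)=\int_{\Q}\big(\phi(q)-\gamma\max_i f(q-p_i)\big)^2\,dq .
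 \label{eq:cost}
\end{equation}

\subsection{Density function}

The following assumption is in force throughout.

\begin{assumption}
\label{as:main}
The density is $\phi=\K^\top a$. The known functions
$\K=(\K^1,\dots,\K^m)^\top$ are real analytic on a neighbourhood of $\Q$,
and are positive and linearly independent on $\Q$. The unknown vector $a$
lies in $\A=[a_{\min},\infty)^m$ with $a_{\min}>0$ known, and
$\gamma\le a_{\min}\min_{\Q}\sum_r\K^r$. Agent $i$ measures
$\phi(p_i(t))$ exactly.
\end{assumption}

Gaussian basis functions of arbitrary centres and widths are allowed. The
bound on $\gamma$ is the condition $\gamma\le\phi$ of \citet{razak19a},
imposed on all admissible parameters so that estimated centroids are
defined. No relation between $m$ and $N$ is assumed.

\subsection{Regular configurations}

The cell $\V_i$ is cut out by the lines containing the sides of $\Q$ and
by the bisectors of $p_i$ and $p_j$, $j\ne i$. For $P\in\D^\circ$ these
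lines are distinct. We call $P\in\D^\circ$ \emph{regular} if, for every
$i$, no point of $\V_i$ lies on three of them. The set $\Reg$ of regular
configurations is open and semialgebraic, so it has finitely many
connected components. It also has full measure. Indeed, if three of the
lines meet in $\V_i$, one of them is the bisector of $p_i$ and some $p_j$,
and with the other agents fixed this confines $p_j$ to a circle. Near a
regular configuration each cell keeps its list of edges, and its vertices
are analytic functions of $P$.

\section{$\mathcal{L}^2$-distance based coverage}
\label{sec:l2}

For a parameter $b\in\R^m$ put
$\rho_i(q)=f(q-p_i)\,[\K(q)^\top b-\gamma f(q-p_i)]$ and
\begin{equation}
\begin{gathered}
 M_i(P,b)=\int_{\V_i}\rho_i\,dq,\qquad
 G_i(P,b)=\int_{\V_i}(q-p_i)\rho_i\,dq,\\
 F_i(P)=\int_{\V_i}f(q-p_i)\,\K(q)(q-p_i)^\top dq .
\end{gathered}
\label{eq:moments}
\end{equation}
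Thus $G_i(P,b)-G_i(P,a)=F_i^\top(b-a)$. For $b\in\A$,
Assumption~\ref{as:main} gives
\begin{equation}
 \rho_i(q)\ge\gamma f(q-p_i)\big(1-f(q-p_i)\big)>0
 \qquad(q\ne p_i),
 \label{eq:rholow}
\end{equation}
so the generalized centroid $C_i(P,b)=p_i+G_i/M_i$ lies in the interior of
$\V_i$. We normalize the cost as $H=\sigma^2d_2/(4\gamma)$.

\begin{lemma}
\label{lem:reg}
\begin{enumerate}
\item As functions of $P$, the quantities $M_i,G_i,F_i$ are locally
Lipschitz on $\D$, and $l_{ij}$ is locally Lipschitz on $\D^\circ$. All
four are analytic on $\Reg$.
\item On $\D^\circ$ we have $\partial H/\partial p_i=-G_i(P,a)$.
\item If $P^*\in\D^\circ$ is a critical point of $H$, there are
$\vartheta\in[\frac12,1)$ and $c>0$ such that
\begin{equation}
 |H(P)-H(P^*)|^{\vartheta}\le c\,\|\nabla H(P)\|
 \qquad\text{for $P$ near $P^*$.}
 \label{eq:loj}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
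Moving $P$ by $\epsilon$ moves each bisector by $O(\epsilon)$ within $\Q$,
locally uniformly on $\D$. The cells therefore change by sets of area
$O(\epsilon)$, which gives the Lipschitz property of $M_i,G_i,F_i$. The
set $\V_i\cap\V_j$ is cut from a bisector by half-planes whose boundary
lines differ from it. A boundary line that crosses the bisector does so at
a point depending smoothly on $P$. A parallel one does not meet it near
$\Q$ for any nearby $P$. Hence $l_{ij}$ is locally Lipschitz.

Divide $\V_i$ into triangles with apex $p_i$. Pulling back to a fixed
triangle shows that the integral of any of our integrands over a
positively oriented triangle is given by a function of the three vertices
that is analytic on a neighbourhood of $\Q^3$. Since the vertices are
analytic on $\Reg$, statement~1 follows.

The integrand of \eqref{eq:cost} is Lipschitz in $P$ uniformly in $q$, and
it is differentiable in $P$ when $q$ is interior to a cell. Dominated
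convergence gives statement~2.

On all of $\D^\circ$ the vertices of the cells depend semialgebraically on
$P$. By the triangulation, $H$ is therefore subanalytic on closed balls in
$\D^\circ$. A $C^1$ subanalytic function satisfies \eqref{eq:loj} near a
critical point with some exponent $\vartheta<1$
\citep[Theorem~3.1]{bolte}, and the exponent may be increased.
\end{proof}

The critical points of $d_2$ in $\D^\circ$ are thus the configurations
with $p_i=C_i(P,a)$ for all $i$.

\subsection{Separation of single integrator agents}

The next lemma allows each agent to use its own time-varying parameter.

\begin{lemma}
\label{lem:sep}
Let $k_1>0$, $T\le\infty$ and $P(0)\in\D^\circ$. Let
$\hat a_i:[0,T)\to\A$ be continuous, and suppose that
$\dot p_i=k_1(C_i(P,\hat a_i)-p_i)$ on $[0,T)$. Then the distances between
agents, and from agents to $\partial\Q$, are at least $e^{-k_1t}$ times
their initial values. If the $\hat a_i$ are bounded, then
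$\inf_t\|p_i(t)-p_j(t)\|>0$ for $i\neq j$.
\end{lemma}

\begin{proof}
Write $C_i=C_i(P,\hat a_i)$. The point $p_i(t)$ is a convex combination of
$p_i(0)$, with weight $e^{-k_1t}$, and points of $\Q$. This gives the
claim about $\partial\Q$. If $\ell$ is the bisector of $p_i$ and $p_j$,
then
\begin{equation}
 (p_i-p_j)^\top(C_i-C_j)
 =\|p_i-p_j\|\big(\operatorname{dist}(C_i,\ell)
  +\operatorname{dist}(C_j,\ell)\big)\ge0 .
 \label{eq:mono}
\end{equation}
Hence $\frac{d}{dt}\|p_i-p_j\|^2\ge-2k_1\|p_i-p_j\|^2$, which completes
the first assertion.

Now let the $\hat a_i$ be bounded, and suppose that $|\V_i|\ge A>0$. The
part of $\V_i$ at distance at least $A/(2D)$ from $\ell$ has area at least
$A/2$. After removing a disc of area $A/4$ around $p_i$, we see from
\eqref{eq:rholow} that the $\rho_i$-mass of this part is bounded below in
terms of $A$. Since $M_i$ is bounded above, there is $h(A)>0$, independent
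of time, such that
\begin{equation}
 |\V_i|\ge A\quad\Longrightarrow\quad
 (p_i-p_j)^\top(C_i-C_j)\ge h(A)\|p_i-p_j\|\quad\text{for all }j.
 \label{eq:push}
\end{equation}

For a set $\mathcal S$ of at least two agents let
$\Sigma_{\mathcal S}=\sum_{\{i,j\}\subset\mathcal S}\|p_i-p_j\|^2$. We
prove $\inf_t\Sigma_{\mathcal S}>0$ by downward induction on the size of
$\mathcal S$. Choose $r\in(0,D]$ with
$(1+16N)r^2<\inf_t\Sigma_{\mathcal S\cup\{k\}}$ for all
$k\notin\mathcal S$. This condition is empty when $\mathcal S$ contains
all agents.

Consider a time at which $\Sigma_{\mathcal S}\le r^2$. By the choice of
$r$, every agent outside $\mathcal S$ is at distance more than $3r$ from
every member of $\mathcal S$. So the cells of $\mathcal S$ cover the part
of $\Q$ within distance $r$ of any one member. By convexity this part has
area at least $(r/D)^2|\Q|$. Thus some $i\in\mathcal S$ has
$|\V_i|\ge A:=r^2|\Q|/(ND^2)$. The member $j$ of $\mathcal S$ farthest
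from $i$ satisfies $\|p_i-p_j\|\ge\sqrt{\Sigma_{\mathcal S}}/(2N)$. Using
\eqref{eq:push} for this pair and \eqref{eq:mono} for the others, we get
\[
 \dot\Sigma_{\mathcal S}\ge
 2k_1\Big(\frac{h(A)}{2N}\sqrt{\Sigma_{\mathcal S}}
 -\Sigma_{\mathcal S}\Big).
\]
Therefore $\Sigma_{\mathcal S}(t)\ge
\min\{\Sigma_{\mathcal S}(0),\,r^2,\,h(A)^2/(4N^2)\}$ for all $t$. Sets of
size two give the lemma.
\end{proof}

\subsection{Nondegenerate states}

Fix a positive diagonal $m\times m$ matrix $\Gamma$, which will be the
adaptation gain. A measurement at $p_i$ will move the estimate of agent
$i$ in the direction $\Gamma\K(p_i)$. Along this direction,
\begin{equation}
 G_i(P,b+\eta\Gamma\K(p_i))=G_i(P,b)+\eta B_i,\qquad
 M_i(P,b+\eta\Gamma\K(p_i))=M_i(P,b)+\eta J_i,
 \label{eq:BJ}
\end{equation}
where
\[
 B_i(P)=F_i^\top\Gamma\K(p_i),\qquad
 J_i(P)=\int_{\V_i}f(q-p_i)\,\K(q)^\top\Gamma\K(p_i)\,dq>0 .
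\]
A \emph{state} is a point $z=(P,\hat a_1,\dots,\hat a_N)$ of
$\Z=\D^\circ\times\A^N$. We call it \emph{nondegenerate} if $P\in\Reg$
and, for every $i$, $\hat a_i$ is interior to $\A$ and
\begin{equation}
 \chi_i:=\phi(p_i)-\K(p_i)^\top\hat a_i\ne0,\qquad
 \det\big[G_i(P,\hat a_i),\,B_i(P)\big]\ne0 .
 \label{eq:nondeg}
\end{equation}
In words, the first measurement differs from its prediction, and the
resulting correction turns the direction of travel. An agent can check
\eqref{eq:nondeg} from its own cell and one measurement.

\begin{lemma}
\label{lem:generic}
The nondegenerate states form an open subset of $\Z$ whose complement has
Lebesgue measure zero.
\end{lemma}

\begin{proof}
Openness is clear. The zero set of a nonzero analytic function on a
connected open set is null, and $\chi_i$ is a nonconstant affine function
of $\hat a_i$. So it suffices to exclude that
$\det[G_i(P,b),B_i(P)]=0$ for all $b\in\R^m$ and all $P$ in a component of
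$\Reg$. Suppose that this happens.

Fix $P$ in that component and let $W=\V_i$. Move agent $i$ to a nearby
point $p$, and move each of its Voronoi neighbours to the reflection of
$p$ in the corresponding original bisector. By regularity the other
bisectors do not touch $W$, so the cell of agent $i$ is still $W$. Hence,
for all $p$ near $p_i$ and all $b$, the vectors
\[
 \int_W(q-p)f(q-p)\big[\K(q)^\top b-\gamma f(q-p)\big]dq,\qquad
 \int_W(q-p)f(q-p)\,\K(q)^\top\Gamma\K(p)\,dq
\]
are linearly dependent. The second vector is analytic in $p$ on a
neighbourhood of $\Q$. It is nonzero when $p$ is a vertex of $W$, so it is
nonzero on a dense subset of $\Q$. Taking $b=0$ and $b=(1,0,\dots,0)^\top$
shows that
\[
 g_1(p)=\int_W(q-p)f(q-p)\K^1(q)\,dq,\qquad
 g_2(p)=\int_W(q-p)f(q-p)^2\,dq
\]
satisfy $\det[g_1,g_2]=0$ near $p_i$. Both are analytic on $\R^2$, so the
determinant vanishes on all of $\R^2$.

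Place the origin at a vertex of $W$, and let $e_1,e_2$ be the unit vectors
along the two edges leaving it. Given $s_1,s_2>0$, define $n$ by
$n^\top e_1=-s_1$ and $n^\top e_2=-s_2$. For $j=1,2$, the vector $g_j(tn)$
is a positive multiple of $\bar q_j-tn$. Here $\bar q_j$ is the mean of a
probability density on $W$ proportional to $\exp(2jt\,n^\top q/\sigma^2)$
times a fixed positive continuous function. Substituting
$q=(x_1e_1+x_2e_2)/t$ and using dominated convergence, we obtain
\[
 \lim_{t\to\infty}t\bar q_j=\frac yj,\qquad
 y=\frac{\sigma^2}{2}\Big(\frac{e_1}{s_1}+\frac{e_2}{s_2}\Big).
\]
Thus $0=\det[\bar q_1-tn,\bar q_2-tn]\to-\frac12\det[y,n]$, and
$\det[y,n]=0$ for all $s_1,s_2>0$. Take $s_2=1$ and let $s_1\to0$. Then
$s_1y\to\sigma^2e_1/2$, while $n$ tends to a nonzero vector orthogonal to
$e_1$. This is a contradiction.
\end{proof}

\section{Control laws for Differential Drive Robots}
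\label{sec:control}

\subsection{Robot Model}

Robot $i$ has heading $\theta_i$ and input $v_i=(u_i,\omega_i)^\top$,
consisting of its linear and angular velocities. The point $p_i$ lies at
distance $d>0$ from the wheel axis, so that
\begin{equation}
 \dot p_i=S(\theta_i)v_i,\qquad \dot\theta_i=\omega_i,\qquad
 S(\theta)=\begin{bmatrix}\cos\theta&-d\sin\theta\\
 \sin\theta&d\cos\theta\end{bmatrix}.
 \label{eq:robot}
\end{equation}

\subsection{Adaptive Control Law}

Write $\K_i=\K(p_i)$ and $\tilde a_i=\hat a_i-a$. Agent $i$ runs the
filters
\begin{equation}
 \dot\Lambda_i=\nu(I-\Lambda_i)\Lambda_i+w(t)\K_i\K_i^\top,\qquad
 \dot\lambda_i=\nu(I-\Lambda_i)\lambda_i+w(t)\K_i\phi(p_i),
 \label{eq:filter}
\end{equation}
from $\Lambda_i(0)=0$, $\lambda_i(0)=0$. Here $\nu\ge0$. The data weight
$w\ge0$ is bounded and piecewise continuous, and for some $\mu\ge0$ and
$t_0>0$,
\begin{equation}
 w(t)=t^{\mu}\qquad(0<t\le t_0).
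 \label{eq:weight}
\end{equation}
The choice $\nu=0$, $w\equiv1$ gives the filters of \citet{razak19a} with
zero forgetting factor. The normalizing term with $\nu>0$ is optional
until Section~\ref{sec:directed}. The control and adaptation laws are
theirs, with the measurement gain renamed $k_3$:
\begin{align}
 v_i&=-k_1S(\theta_i)^{-1}\big(p_i-C_i(P,\hat a_i)\big),
 \label{eq:control}\\
 \dot{\hat a}_i&=\Gamma(b_i-\Pi_ib_i),\qquad
 b_i=-k_2F_i\dot p_i-k_3(\Lambda_i\hat a_i-\lambda_i)
     -\zeta\sum_{j\ne i}l_{ij}(\hat a_i-\hat a_j).
 \label{eq:adapt}
\end{align}
The gains satisfy $k_1,k_2,k_3>0$ and $\zeta\ge0$. For $\zeta=0$ no
estimates are exchanged. The matrix $\Pi_i$ is diagonal. Its $r$-th entry
is $1$ if $\hat a_i^r=a_{\min}$ and $b_i^r<0$, and $0$ otherwise. So
\eqref{eq:adapt} projects $\Gamma b_i$ on the tangent cone of $\A$. By
Lemma~\ref{lem:reg}, the closed loop is a locally Lipschitz perturbation
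of a normal cone inclusion, and it has a unique local absolutely
continuous solution from every state \citep{brezis}.

We say that agent $i$ is \emph{exciting} if, for every $t>0$ and every
$c\ne0$, the function $\K^\top c$ does not vanish identically on the arc
$p_i([0,t])$.

\begin{lemma}
\label{lem:filter}
We have $\lambda_i=\Lambda_ia$. The matrix $\Lambda_i$ is positive
semidefinite and grows at most linearly. It is bounded if $\nu>0$ or $w$
is integrable. If agent $i$ is exciting, then $\Lambda_i(t)$ is positive
definite for all $t>0$. In that case its smallest eigenvalue is
nondecreasing when $\nu=0$, and has lower limit at least $1$ as
$t\to\infty$ when $\nu>0$.
\end{lemma}

\begin{proof}
The vector $\lambda_i-\Lambda_ia$ solves a homogeneous linear equation
from zero, so it vanishes. The matrix $\Lambda_i$ is symmetric, and its
smallest and largest eigenvalues satisfy, almost everywhere,
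\[
 \dot\ell_{\min}\ge\nu\ell_{\min}(1-\ell_{\min}),\qquad
 \dot\ell_{\max}\le\nu\ell_{\max}(1-\ell_{\max})+w\|\K_i\|^2 .
\]
These inequalities give all the assertions except positive definiteness.
On a bounded interval,
$\dot\Lambda_i\succeq-c_0\Lambda_i+w\K_i\K_i^\top$ for some $c_0$. Hence
$\Lambda_i(t)\succeq\int_0^te^{-c_0(t-s)}w\K_i\K_i^\top ds$, and the right
side is positive definite for an exciting agent.
\end{proof}

Our main result is the following.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:main} hold, and let the robots \eqref{eq:robot} use
\eqref{eq:filter}--\eqref{eq:adapt} with $\mu>0$ irrational and with any
gains $k_1,k_2,k_3,\Gamma,\zeta,\nu$ as above. Let the initial state be
nondegenerate, as almost every state is, and let the initial headings be
arbitrary. Then the solution exists for all $t\ge0$ and has the following
properties.
\begin{enumerate}
\item The robots stay in $\Q$, and $\inf_t\|p_i(t)-p_j(t)\|>0$ for
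$i\ne j$.
\item Every agent is exciting. In particular
$a=\Lambda_i(t)^{-1}\lambda_i(t)$ for all $i$ and all $t>0$.
\item $\hat a_i(t)\to a$ for all $i$, and $P(t)$ converges to a critical
point $P^*$ of the true cost $d_2$, that is, $p_i^*=C_i(P^*,a)$ for all
$i$.
\item Every path has finite length, $v_i(t)\to0$, and every heading
$\theta_i(t)$ converges.
\item $\|P(t)-P^*\|+\sum_i\|\tilde a_i(t)\|=O(t^{-\delta})$ for some
$\delta>0$. The decay is exponential if $d_2$ has a nonsingular Hessian at
$P^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Constants $c_1,c_2,\dots$ are positive and may depend on the solution.
Write $\hat G_i=G_i(P,\hat a_i)$ and $\hat M_i=M_i(P,\hat a_i)$. By
\eqref{eq:robot} and \eqref{eq:control},
$\dot p_i=k_1\hat G_i/\hat M_i$.

\emph{Step 1: existence and separation.} We use the Lyapunov function of
\citet{schwager09} and \citet{razak19a},
\[
 V=k_2H(P)+\frac12\sum_i\tilde a_i^\top\Gamma^{-1}\tilde a_i .
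\]
By Lemma~\ref{lem:reg},
$\dot H=-\sum_i(\hat G_i-F_i^\top\tilde a_i)^\top\dot p_i$. Also
$\tilde a_i^\top\Pi_ib_i\ge0$, because an active coordinate has
$\tilde a_i^r\le0$ and $b_i^r<0$. The terms containing $F_i$ cancel in
$\dot V$, and we get
\begin{equation}
 \dot V\le-k_1k_2\sum_i\frac{\|\hat G_i\|^2}{\hat M_i}
 -k_3\sum_i\tilde a_i^\top\Lambda_i\tilde a_i
 -\zeta\sum_{i\neq j}l_{ij}\,\tilde a_i^\top(\tilde a_i-\tilde a_j).
 \label{eq:Vdot}
\end{equation}
The last sum equals
$\sum_{i<j}l_{ij}\|\tilde a_i-\tilde a_j\|^2$. So $V$ is nonincreasing and
the estimates are bounded. By Lemmas~\ref{lem:sep} and \ref{lem:filter},
on a bounded time interval $P$ stays in a compact subset of $\D^\circ$ and
the filters stay bounded. The solution is therefore global, and
Lemma~\ref{lem:sep} gives statement~1.

\emph{Step 2: excitation.} For small $t$ we have $P\in\Reg$ and $\Pi_j=0$
for all $j$. The state then solves $\dot z=X(z)+Y(t)$. Here $X$ is the
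analytic vector field obtained by setting $k_3=0$, the position components
of $Y$ are zero, and its estimate components are
$Y_j=-k_3\Gamma\Lambda_j\tilde a_j$. In the rest of this step,
$\K_j,\chi_j,\hat G_j,\hat M_j,B_j,J_j$ denote initial values. From
\eqref{eq:filter} and \eqref{eq:weight},
\[
 \Lambda_j(t)=\frac{t^{\mu+1}}{\mu+1}\K_j\K_j^\top+O(t^{\mu+2}),\qquad
 Y_j(t)=\frac{k_3\chi_j\,t^{\mu+1}}{\mu+1}\,\Gamma\K_j+O(t^{\mu+2}).
\]
Let $z^0(t)$ solve $\dot z^0=X(z^0)$ with $z^0(0)=z(0)$. It is analytic on
a two-sided neighbourhood of $t=0$. Gronwall's inequality gives
$z-z^0=O(t^{\mu+2})$, and so $X(z)-X(z^0)=O(t^{\mu+2})$. Integrating,
\[
 P-P^0=O(t^{\mu+3}),\qquad
 \hat a_i-\hat a_i^0=
 \frac{k_3\chi_i\,t^{\mu+2}}{(\mu+1)(\mu+2)}\,\Gamma\K_i+O(t^{\mu+3}).
\]
By \eqref{eq:BJ}, the derivative of $G_i/M_i$ with respect to the
parameter, in the direction $\Gamma\K_i$ and at the initial state, is
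$e=(\hat M_iB_i-J_i\hat G_i)/\hat M_i^2$. Inserting the last display in
the equation for $\dot p_i$ and integrating once more gives
\begin{equation}
 p_i(t)=p_i^0(t)+c_*t^{\mu+3}e+O(t^{\mu+4}),\qquad
 c_*=\frac{k_1k_3\chi_i}{(\mu+1)(\mu+2)(\mu+3)}\ne0 .
 \label{eq:expansion}
\end{equation}

By \eqref{eq:nondeg}, the vectors $e$ and
$\dot p_i^0(0)=k_1\hat G_i/\hat M_i$ are linearly independent. So
$\Psi(x,y)=p_i^0(x)+ye$ is an analytic diffeomorphism near the origin. By
\eqref{eq:expansion},
\[
 \Psi^{-1}(p_i(t))=(t,\;c_*t^{\mu+3})+O(t^{\mu+4}).
\]
Let $\psi$ be analytic near $p_i(0)$ and not identically zero there, and
expand $\psi\circ\Psi=\sum\psi_{jk}x^jy^k$. Since $\mu$ is irrational, the
numbers $j+k(\mu+3)$ are pairwise distinct. Only finitely many of them lie
below any given bound. Let $(j,k)$ give the smallest one with
$\psi_{jk}\ne0$. Taylor's formula of sufficiently high order yields
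\[
 \psi(p_i(t))=\psi_{jk}\,c_*^k\,t^{\,j+k(\mu+3)}\,(1+o(1)),
\]
which is nonzero for all small $t>0$. By Assumption~\ref{as:main}, this
applies to $\psi=\K^\top c$ for every $c\ne0$. Hence agent $i$ is
exciting, and Lemma~\ref{lem:filter} gives statement~2.

\emph{Step 3: convergence.} By Step~1 and \eqref{eq:rholow}, the masses
$\hat M_i$ are bounded above and away from zero. Put
$U=\sum_i(\|G_i(P,a)\|+\|\tilde a_i\|)$ and recall that
$\hat G_i=G_i(P,a)+F_i^\top\tilde a_i$, with $F_i$ bounded. Since all
agents are exciting, \eqref{eq:Vdot} and Lemma~\ref{lem:filter} give
\begin{equation}
 \dot V\le-c_1U^2,\qquad\|\dot P\|\le c_2U
 \qquad\text{for almost all large }t.
 \label{eq:diss}
\end{equation}
So $U^2$ is integrable, and there are times $t_n\to\infty$ with
$U(t_n)\to0$ and $P(t_n)\to P^*$. By statement~1, $P^*\in\D$, and by
continuity $G_i(P^*,a)=0$. Thus $p_i^*=C_i(P^*,a)$ is interior to $\Q$,
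and $P^*$ is a critical point in $\D^\circ$. Moreover $E=V-k_2H(P^*)$ is
nonincreasing for large $t$ and tends to zero.

Let $\mathcal B$ be a ball around $P^*$ on which \eqref{eq:loj} holds.
The estimates are bounded and $2\vartheta\ge1$. So for large $t$ with
$P(t)\in\mathcal B$,
\[
 E^\vartheta\le c_3\Big(|H(P)-H(P^*)|^\vartheta
 +\sum_i\|\tilde a_i\|^{2\vartheta}\Big)\le c_4U .
\]
Together with \eqref{eq:diss}, this gives, while $E>0$,
\begin{equation}
 \|\dot P\|\le-c_5\frac{d}{dt}E^{1-\vartheta},\qquad
 \dot E\le-c_6E^{2\vartheta}.
 \label{eq:length}
\end{equation}
If $E$ reaches zero, then $U=0$ afterwards and $P$ stops. Choose $n$ so
large that $\|P(t_n)-P^*\|+c_5E(t_n)^{1-\vartheta}$ is less than the
radius of $\mathcal B$. By \eqref{eq:length}, $P$ cannot leave
$\mathcal B$ after $t_n$, and its path has finite length. Hence
$P(t)\to P^*$. As $H$ is Lipschitz, for $t\ge t_n$ we have
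\[
 \|P-P^*\|\le c_5E^{1-\vartheta},\qquad
 \sum_i\|\tilde a_i\|^2\le c_7\big(E+\|P-P^*\|\big).
\]
This proves statement~3 and shows that $U\to0$. Since
$\|v_i\|\le\max(1,1/d)\|\dot p_i\|$, the inputs are integrable and tend to
zero, which gives statement~4. Finally, \eqref{eq:length} shows that
$E=O(t^{-1/(2\vartheta-1)})$ if $\vartheta>\frac12$, and that $E$ decays
exponentially if $\vartheta=\frac12$. At a critical point with nonsingular
Hessian, \eqref{eq:loj} holds with $\vartheta=\frac12$. Statement~5
follows.
\end{proof}

\begin{remark}
Step~1 holds from every state in $\Z$ and for every $\mu\ge0$. If $\nu>0$
or $w$ is integrable, all signals have bounded derivatives. Barbalat's
lemma and \eqref{eq:Vdot} then give $p_i-C_i(P,\hat a_i)\to0$, $v_i\to0$
and $\Lambda_i\tilde a_i\to0$. So the usual guarantees remain valid on the
exceptional set of initial states.
\end{remark}

\begin{remark}
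The limit $P^*$ is a critical point, and we do not claim that it is a
minimum. The smallest eigenvalue of $\Lambda_i(t)$ may be very small when
$m$ is large, and the theorem says nothing about noisy measurements.
\end{remark}

\subsection{Constant data weight}

For $\mu=0$ the paths are analytic near $t=0$, and Step~2 above breaks
down. We replace it by a study of the closed loop under fast adaptation.

\begin{theorem}
\label{thm:const}
Let Assumption~\ref{as:main} hold, and let the robots \eqref{eq:robot} use
\eqref{eq:filter}--\eqref{eq:adapt} with $\mu=0$. Consider either of the
following one-parameter families.
\begin{enumerate}
\item[(a)] The gain $k_3=s>0$ varies, while $a$ and all other gains are
fixed.
\item[(b)] All gains are fixed, and $a=sa_0$ with $a_0\in\A$ fixed and
$s\ge1$.
\end{enumerate}
For all but finitely many $s$, statements 1--5 of Theorem~\ref{thm:main}
hold for every initial state in an open subset of $\Z$ of full measure and
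for all initial headings.
\end{theorem}

\begin{proof}
Step~1 of the previous proof holds from every state, and Step~3 needs in
addition only that all agents are exciting. So it suffices to prove
excitation.

\emph{Step 1: reduction to one example.} Let $\mathcal U$ be one of the
finitely many components of $\Reg\times(\operatorname{int}\A)^N$, and fix
$i$. Substitute $\lambda_j=\Lambda_ja$. From an initial state
$z\in\mathcal U$, the closed loop is then, for a short time, an autonomous
analytic system whose right side is affine in $s$. So $\K(p_i(t))$ is
analytic at $t=0$, and its Taylor coefficients are polynomial in $s$ and
analytic in $z$. Agent $i$ is exciting exactly when these coefficients
span $\R^m$.

Suppose that agent $i$ is exciting for one pair $(z_0,s_0)$ with
$z_0\in\mathcal U$. Then some determinant $\Delta(z,s)$ formed from $m$ of
the coefficients is nonzero at $(z_0,s_0)$. The polynomial
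$\Delta(z_0,\cdot)$ has finitely many roots. For every other $s$, the
function $\Delta(\cdot,s)$ is analytic and not identically zero on
$\mathcal U$, so it is nonzero on an open set of full measure. As there
are finitely many choices of $\mathcal U$ and $i$, it remains to find one
such pair for each.

\emph{Step 2: a limit curve.} By Lemma~\ref{lem:generic}, $\mathcal U$
contains a nondegenerate state $z_0$. In case (b) we define nondegeneracy
using $a_0$. As before, $\K_j,\chi_j,\hat G_j,\hat M_j,B_j,J_j$ denote
values at $z_0$. Put
\[
 s=\epsilon^{-2},\qquad t=\epsilon\tau,\qquad
 p_j=p_j(0)+\epsilon\xi_j,\qquad\Lambda_j=\epsilon\bar\Lambda_j .
\]
With primes denoting derivatives in $\tau$, the closed loop becomes
\begin{align*}
 \xi_j'&=k_1\frac{G_j(P(0),\hat a_j)}{M_j(P(0),\hat a_j)}+O(\epsilon),
 \qquad \bar\Lambda_j'=\K_j\K_j^\top+O(\epsilon),\\
 \hat a_j'&=\begin{cases}
 \Gamma\bar\Lambda_j(a-\hat a_j)+O(\epsilon)&\text{in case (a)},\\
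 k_3\Gamma\bar\Lambda_ja_0+O(\epsilon)&\text{in case (b)}.
 \end{cases}
\end{align*}
The right sides are analytic in all variables, including $\epsilon$ near
$0$. Hence there is $\tau_0>0$ such that, for small $\epsilon$, the
solution is analytic on $[0,\tau_0]$ and the estimates stay interior to
$\A$. It converges uniformly there to the solution for $\epsilon=0$. In
that limit $\bar\Lambda_i=\tau\K_i\K_i^\top$ and
$\hat a_i=\hat a_i(0)+\eta(\tau)\Gamma\K_i$, where, with
$\kappa=\K_i^\top\Gamma\K_i$,
\[
 \eta=\frac{\chi_i}{\kappa}\big(1-e^{-\kappa\tau^2/2}\big)
 \ \text{ in case (a)},\qquad
 \eta=\frac{k_3\K_i^\top a_0}{2}\,\tau^2\ \text{ in case (b)}.
\]
By \eqref{eq:BJ}, the limit curve has velocity
$k_1(\hat G_i+\eta B_i)/(\hat M_i+\eta J_i)$. It is therefore
\[
 \xi(\tau)=k_1\Big(x(\tau)\,\hat G_i
 +\frac{\tau-\hat M_ix(\tau)}{J_i}\,B_i\Big),\qquad
 x(\tau)=\int_0^\tau\frac{du}{\hat M_i+J_i\eta(u)} .
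\]
By \eqref{eq:nondeg}, this is the image of the graph of $x$ under an
invertible linear map.

The function $x$ is not algebraic. In case (a), if it were, then so would
be $x'$, hence $\eta$, hence $e^{-\kappa\tau^2/2}$. In case (b), $x$ is a
positive multiple of $\arctan(c_0\tau)$ with $c_0>0$. So no nonzero
polynomial vanishes on $\xi([0,\tau_0])$.

\emph{Step 3: magnification.} Suppose that agent $i$ fails to be exciting
from $z_0$ along a sequence $\epsilon\to0$. Then there are
$c_\epsilon\ne0$ such that
$\psi_\epsilon(y)=\K(p_i(0)+\epsilon y)^\top c_\epsilon$ vanishes at
$y=\xi_i(\tau)$ for small $\tau$. By analyticity it does so for all
$\tau\in[0,\tau_0]$.

No nonzero combination of the $\K^r$ vanishes to infinite order at
$p_i(0)$. Since their span is finite-dimensional, there is an integer $n$
such that the Taylor polynomial of degree $n$ of $\K^\top c$ at $p_i(0)$
determines $c$. Let $T_\epsilon$ be the Taylor polynomial of degree $n$ of
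$\psi_\epsilon$ at $0$. Scale $c_\epsilon$ so that the largest coefficient
of $T_\epsilon$ has modulus one. Then $\|c_\epsilon\|=O(\epsilon^{-n})$,
and on bounded sets
\[
 \psi_\epsilon-T_\epsilon=O(\|c_\epsilon\|\epsilon^{n+1})=O(\epsilon).
\]
Along a subsequence $T_\epsilon$ converges to a nonzero polynomial, and
this polynomial vanishes on $\xi([0,\tau_0])$. This contradicts Step~2.
Hence agent $i$ is exciting from $z_0$ for all large $s$, which provides
the pair required in Step~1.
\end{proof}

\subsection{Directed Consensus}
\label{sec:directed}

Theorems~\ref{thm:main} and \ref{thm:const} already give agreement of the
estimates, even for $\zeta=0$. \citet{razak19a} also propose a directed
rule, in which an agent takes each parameter only from neighbours that
sense the corresponding basis function at least as strongly. In
\eqref{eq:adapt}, $l_{ij}$ is then replaced by
$\operatorname{diag}(l_{ij}^1,\dots,l_{ij}^m)$, where
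\begin{equation}
 l_{ij}^r=\begin{cases}
 1&\text{if $\V_i$ and $\V_j$ share an edge and }\K^r(p_j)\ge\K^r(p_i),\\
 0&\text{otherwise.}\end{cases}
 \label{eq:dir}
\end{equation}
The proof of their Theorem~3 treats the quadratic form of a directed
Laplacian as nonnegative. For a single directed edge this form is
$x_2(x_2-x_1)$, which takes both signs, so we do not rely on that theorem.

The weights \eqref{eq:dir} are discontinuous in $P$. At times when $P$ is
a discontinuity point of a weight, we allow that weight any measurable
value in $[0,1]$. The closed loop is then a normal cone inclusion with an
upper semicontinuous right side that has compact convex values. Such an
inclusion has local solutions from every state \citep[Chapter~5]{aubin}.
Let $\mathcal T$ be the set of configurations with
$\K^r(p_i)=\K^r(p_j)$ for some $i\ne j$ and some nonconstant $\K^r$. This
set is closed and null.

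\begin{theorem}
\label{thm:dir}
Use the weights \eqref{eq:dir}, and suppose that $\nu>0$ and
$k_3>\zeta(N-1)/4$. Then Theorems~\ref{thm:main} and \ref{thm:const} hold
for every maximal solution, provided that also $P(0)\notin\mathcal T$.
\end{theorem}

\begin{proof}
If $P(0)\in\Reg\setminus\mathcal T$, the weights are constant for a short
time. The two proofs of excitation used only that the consensus term is
analytic in the state, so they apply. For Theorem~\ref{thm:const} we apply
the proof to each of the finitely many constant patterns of weights.

Since $x(x-y)\ge-y^2/4$, the consensus term in \eqref{eq:Vdot} is now
\[
 -\zeta\sum_r\sum_{i\ne j}l_{ij}^r\,\tilde a_i^r(\tilde a_i^r-\tilde a_j^r)
 \le\frac{\zeta(N-1)}4\sum_j\|\tilde a_j\|^2 .
\]
So $\dot V\le c_0V$ for some $c_0$. By Lemmas~\ref{lem:sep} and
\ref{lem:filter}, maximal solutions are global. By Lemma~\ref{lem:filter}
and the gain inequality, there is $c_1>0$ with
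$k_3\Lambda_i\succeq(\zeta(N-1)/4+c_1)I$ for all $i$ and all large $t$.
From then on,
\[
 \dot V\le-k_1k_2\sum_i\frac{\|\hat G_i\|^2}{\hat M_i}
 -c_1\sum_i\|\tilde a_i\|^2 .
\]
Hence the estimates are bounded, Lemma~\ref{lem:sep} gives statement~1,
and \eqref{eq:diss} holds. The rest of Step~3 in the proof of
Theorem~\ref{thm:main} is unchanged.
\end{proof}

\subsection{Locational Optimization}

Replace $f$ by $1$ and $\gamma$ by $0$ in $\rho_i$, $F_i$ and $J_i$, and
let $H=\frac12\sum_i\int_{\V_i}\|q-p_i\|^2\phi\,dq$. For $\nu=0$ and
$k_2=1$, the motion of the points $p_i$ is then the closed loop of
\citet{schwager09} with a scalar control gain. The next result shows that
their richness condition also holds generically.

\begin{corollary}
\label{cor:loc}
Suppose that two of the basis functions are Gaussians with equal widths
and different centres. Then Theorems~\ref{thm:main}--\ref{thm:dir} hold
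for the locational cost $H$ in place of $d_2$.
\end{corollary}

\begin{proof}
We again have $\partial H/\partial p_i=-G_i(P,a)$, and \eqref{eq:rholow}
is replaced by a positive constant lower bound. The only argument that
needs a change is the end of the proof of Lemma~\ref{lem:generic}. Let
$\K^1,\K^2$ be the two Gaussians, and let $\bar q_1,\bar q_2$ be the
centroids of $W$ with these weights. Taking for $b$ the first two
coordinate vectors shows that $\det[\bar q_1-p,\bar q_2-p]=0$ for $p$ in
an open set. Hence $\bar q_1=\bar q_2$. But $\K^2/\K^1$ is a positive
multiple of $\exp(n^\top q)$ with $n\ne0$. This is a strictly increasing
function of $n^\top q$, so $n^\top\bar q_2>n^\top\bar q_1$, a
contradiction.
\end{proof}

\section{Limits of the Results and Examples}
\label{sec:examples}

\subsection{Filters with a forgetting factor}

\citet{razak19a} use the filters
\begin{equation}
 \dot\Lambda_i=-\alpha\Lambda_i+\K_i\K_i^\top,\qquad
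 \dot\lambda_i=-\alpha\lambda_i+\K_i\phi(p_i),
 \label{eq:forget}
\end{equation}
with zero initial values. We show that our conclusions can fail for every
$\alpha>0$.

\begin{proposition}
\label{prop:forget}
Use the $\mathcal{L}^2$ cost and the filters \eqref{eq:forget}, with
$\alpha>0$ and $\zeta=0$. Let $a$ be interior to $\A$, and let
$P^*\in\Reg$ be a critical point of $H$ with positive definite Hessian
$\mathsf H$. Suppose that $\K(p_k^*)^\top c=0$ and
$F_k(P^*)^\top c\ne0$ for some agent $k$ and some $c\in\R^m$. Then, for
all gains $k_1,k_2,k_3,\Gamma$, there is a nonempty open set of initial
states from which $P(t)$ converges to a configuration that is not critical
for $d_2$.
\end{proposition}

\begin{proof}
We use the following principle \citep[Theorem~2.1]{pruss}. Suppose that
near an equilibrium of a $C^1$ vector field the equilibria form a $C^1$
manifold tangent to the kernel of the linearization. Suppose also that
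zero is a semisimple eigenvalue and that all other eigenvalues have
negative real part. Then the equilibrium is stable, and every solution
starting close to it converges to an equilibrium.

Again $\lambda_i=\Lambda_ia$. The closed loop in $(P,\tilde a,\Lambda)$ is
autonomous and analytic near the equilibrium $(P^*,0,\Lambda^*)$, where
$\Lambda_i^*=\K(p_i^*)\K(p_i^*)^\top/\alpha$. Nearby equilibria are the
solutions of
\[
 G_i(P,a+\tilde a_i)=0,\qquad\K(p_i)^\top\tilde a_i=0,\qquad
 \Lambda_i=\K(p_i)\K(p_i)^\top/\alpha .
\]
Since $\mathsf H$ is invertible and $\K(p_i^*)\ne0$, they form a manifold
$\mathcal E$ by the implicit function theorem. Let $x$ and $y$ be the
variations of $P$ and $\tilde a$. The linearization at
$(P^*,0,\Lambda^*)$ consists of
\begin{equation}
 \dot x_i=\frac{k_1}{M_i}\big(F_i^\top y_i-(\mathsf Hx)_i\big),\qquad
 \dot y_i=-\Gamma\big(k_2F_i\dot x_i+k_3\Lambda_i^*y_i\big),
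 \label{eq:lin}
\end{equation}
and of a block for $\Lambda$, which has eigenvalue $-\alpha$ and does not
feed back into \eqref{eq:lin}. Its kernel is the tangent space of
$\mathcal E$. Along \eqref{eq:lin}, the positive definite form
$\frac{k_2}2x^\top\mathsf Hx+\frac12\sum_iy_i^\top\Gamma^{-1}y_i$ has
derivative
\[
 -\frac{k_2}{k_1}\sum_iM_i\|\dot x_i\|^2-k_3\sum_iy_i^\top\Lambda_i^*y_i .
\]
So all solutions of \eqref{eq:lin} are bounded for $t\ge0$, and the
periodic ones are constant. The hypotheses of the principle therefore hold
at $(P^*,0,\Lambda^*)$. They also hold at nearby points of $\mathcal E$,
because the stable eigenvalues persist and the kernel contains the tangent
space.

The vector with $y_k=c$ and $y_i=0$ for $i\ne k$ extends to a tangent
vector of $\mathcal E$ with $x\ne0$. So there are points
$(P_e,\tilde a_e,\Lambda_e)$ of $\mathcal E$ arbitrarily near
$(P^*,0,\Lambda^*)$ with $P_e\ne P^*$. As $P^*$ is an isolated critical
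point, we may fix one for which a neighbourhood of $P_e$ contains no
critical point. Start from $(P_e,\tilde a_e)$ with zero filters. Then
$\Lambda_i(t)\tilde a_{e,i}=0$ for all $t$, the positions and estimates
stay constant, and $\Lambda\to\Lambda_e$. By continuous dependence,
solutions from all nearby initial states enter any prescribed
neighbourhood of $(P_e,\tilde a_e,\Lambda_e)$. By the principle, their
positions converge to points close to $P_e$.
\end{proof}

\subsection{One robot in a square}

Take $\Q=[-1,1]^2$, $N=1$, $\K(q)=(2+q_1,\,2-q_1)^\top$,
$a_{\min}=\frac12$ and $\gamma=1$. The vector $c=(1,-1)^\top$ satisfies
$\K(0)^\top c=0$ and $F_1(0)^\top c=\int_\Q2q_1f(q)\,q\,dq\ne0$.

First let $a=(1,1)^\top$, so that $d_2(p)=\int_\Q g(q-p)\,dq$ with
$g=(4-f)^2$. By symmetry, $p=0$ is critical and the Hessian there is a
multiple of the identity. The multiple is
$2\int_{-1}^1\partial_1g(1,q_2)\,dq_2>0$. So the hypotheses of
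Proposition~\ref{prop:forget} can be met.

Next let $a=(\frac54,\frac34)^\top$, and start from $p=0$ with
$\hat a=(1,1)^\top$. The robot is at its estimated centroid, and its
measurement agrees with the prediction. With any of the filters above,
neither the position nor the estimate ever changes. Yet
$G_1(0,a)=\frac14F_1(0)^\top c\ne0$. Hence ``almost every initial state''
cannot be improved to ``every initial state'' in our theorems.

\section{Conclusion}
\label{sec:concl}

We have shown that, on a convex polygon with analytic basis functions,
exact measurements and filters that do not forget, the richness condition
of adaptive coverage control is a generic property of the closed loop. It
holds for all gains when the data weight starts as an irrational power,
and for all but finitely many values of the measurement gain when it
starts as a constant. From almost every initial state, each robot then
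learns the whole density from its own path, and the team converges to one
critical configuration of the true cost. We do not know whether the finite
exceptional set in Theorem~\ref{thm:const} can be nonempty. Quantitative
lower bounds on the excitation, which would be needed to treat measurement
noise, also remain open.

\begin{thebibliography}{99}

\bibitem[Abdul Razak et~al.(2018)]{razak18}
Abdul Razak R, Srikant S, Chung H (2018) Decentralized and adaptive
control of multiple nonholonomic robots for sensing coverage. Int J Robust
Nonlinear Control 28(6):2636--2650

\bibitem[Abdul Razak et~al.(2019a)]{razak19a}
Abdul Razak R, Sukumar S, Chung H (2019a) Distributed adaptive coverage
control of differential drive robotic sensors. arXiv:1908.01161

\bibitem[Abdul Razak et~al.(2019b)]{razak19b}
Abdul Razak R, Sukumar S, Chung H (2019b) Scalar field estimation with
mobile sensor networks. arXiv:1907.01309

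\bibitem[Aubin and Cellina(1984)]{aubin}
Aubin JP, Cellina A (1984) Differential Inclusions. Springer

\bibitem[Bolte et~al.(2007)]{bolte}
Bolte J, Daniilidis A, Lewis A (2007) The {\L}ojasiewicz inequality for
nonsmooth subanalytic functions with applications to subgradient dynamical
systems. SIAM J Optim 17(4):1205--1223

\bibitem[Brezis(1973)]{brezis}
Brezis H (1973) Op\'erateurs maximaux monotones et semi-groupes de
contractions dans les espaces de Hilbert. North-Holland

\bibitem[Cort\'es et~al.(2004)]{cortes}
Cort\'es J, Mart\'inez S, Karatas T, Bullo F (2004) Coverage control for
mobile sensing networks. IEEE Trans Robot Autom 20(2):243--255

\bibitem[Costa Silva and Ayanian(2026)]{silva}
Costa Silva T, Ayanian N (2026) Mind the gaps: multi-robot feedback-driven
ergodic coverage in unknown environments. arXiv:2605.21719

\bibitem[de Boor and Ron(1990)]{deboor}
de Boor C, Ron A (1990) On multivariate polynomial interpolation. Constr
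Approx 6:287--302

\bibitem[Emelianenko et~al.(2008)]{emelianenko}
Emelianenko M, Ju L, Rand A (2008) Nondegeneracy and weak global
convergence of the Lloyd algorithm in $\R^d$. SIAM J Numer Anal
46(3):1423--1441

\bibitem[Faghihi et~al.(2023)]{faghihi}
Faghihi M, Yadegar M, Bakhtiaridoust M, Meskin N, Sharifi J, Shi P (2023)
Distributed optimal coverage control in multi-agent systems: known and
unknown environments. arXiv:2310.13557

\bibitem[Luna et~al.(2013)]{luna}
Luna JM, Fierro R, Abdallah CT, Wood J (2013) An adaptive coverage control
for deployment of nonholonomic mobile sensor networks over time-varying
sensory functions. Asian J Control 15(4):988--1000

\bibitem[Ortega et~al.(2022)]{ortega}
Ortega R, Romero JG, Aranovskiy S (2022) A new least squares parameter
estimator for nonlinear regression equations with relaxed excitation
conditions and forgetting factor. arXiv:2205.00099

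\bibitem[Oveissi and Goel(2026)]{oveissi}
Oveissi P, Goel A (2026) Asymptotically vanishing excitation without loss
of parameter convergence. arXiv:2610.12353

\bibitem[Padoan et~al.(2017)]{padoan}
Padoan A, Scarciotti G, Astolfi A (2017) A geometric characterization of
the persistence of excitation condition for the solutions of autonomous
systems. IEEE Trans Autom Control 62(11):5666--5677

\bibitem[Portales et~al.(2024)]{portales}
Portales L, Cazelles E, Pauwels E (2024) On the sequential convergence of
Lloyd's algorithms. arXiv:2405.20744

\bibitem[Pr\"uss et~al.(2009)]{pruss}
Pr\"uss J, Simonett G, Zacher R (2009) On convergence of solutions to
equilibria for quasilinear parabolic problems. J Differential Equations
246(10):3902--3931

\bibitem[Schwager et~al.(2009)]{schwager09}
Schwager M, Rus D, Slotine JJ (2009) Decentralized, adaptive coverage
control for networked robots. Int J Robot Res 28(3):357--375

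\bibitem[Schwager et~al.(2017)]{schwager17}
Schwager M, Vitus MP, Rus D, Tomlin CJ (2017) Robust adaptive coverage for
robotic sensor networks. In: Robotics Research. Springer

\bibitem[Sussmann(1979)]{sussmann}
Sussmann HJ (1979) Single-input observability of continuous-time systems.
Math Systems Theory 12:371--393

\bibitem[Todescato et~al.(2017)]{todescato}
Todescato M, Carron A, Carli R, Pillonetto G, Schenato L (2017)
Multi-robots Gaussian estimation and coverage control: from client--server
to peer-to-peer architectures. Automatica 80:284--294

\bibitem[Wei et~al.(2021)]{wei}
Wei L, McDonald A, Srivastava V (2021) Multi-robot Gaussian process
estimation and coverage: a deterministic sequencing algorithm and regret
analysis. arXiv:2101.04306

\end{thebibliography}

\end{document}
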